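\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bone}{b^{(1)}}
\newcommand{\btwo}{b^{(2)}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Cost of Certifying Contextual Reserve Prices\\ via Mixed-Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The revenue-optimal linear reserve price on a set of past auctions can be computed by mixed-integer programming (MIP), using a formulation that is ideal for each single impression. We determine how this method scales on random data, and how much any other formulation could gain. Take $n$ independent impressions from a well-behaved distribution, with a fixed number $d$ of features, and train on a random half. First, we show that branch-and-bound over the single-impression formulation proves optimality with $n^{d/3+o(1)}$ leaves, although there are of order $n^d$ candidate models. Second, we show that for \emph{every} linear formulation with at most $2^{n^{o(1)}}$ constraints, the number of variables times the number of leaves is at least $n^{(d-1)/3-o(1)}$. This holds for arbitrary convex subdivisions of the parameter space, and for branching on arbitrary binary variables to depth $n^{o(1)}$. With no limit on depth, formulations with $n^C$ variables need $n^{\Omega(d/C)-1}$ leaves. Finally, every linear programming relaxation of size $n^C$ overestimates the average revenue by at least $n^{-O(C/d)}$ once $d>3C+1$. No complexity hypothesis is used.
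\end{abstract}

\section{Introduction}

An ad exchange sets the reserve price of a second-price auction after seeing a context $w\in\bbR^d$ and before seeing the two highest bids $\bone\ge\btwo\ge0$. A reserve price $v$ earns
\begin{equation}\label{eq:reward}
r(v;\bone,\btwo)=\max\{v,\btwo\}\cdot\mathbf 1[v\le\bone].
\end{equation}
Given a log of $n$ impressions, write $r_i(\beta)=r(w^i\cdot\beta;\bone_i,\btwo_i)$, and let $\xi\in\{0,1\}^n$ mark the impressions used for training. The best linear model in a cube $X\subset\bbR^d$ solves
\begin{equation}\label{eq:problem}
\OPT=\max_{\beta\in X}F(\beta),\qquad F(\beta)=\sum_{i=1}^n\xi_i\,r_i(\beta).
\end{equation}

Huchette, Lu, Esfandiari and Mirrokni~\cite{HLEM} proposed solving \eqref{eq:problem} exactly by MIP. They model each equation $y_i=r_i(\beta)$ with three binary variables, one for each piece of \eqref{eq:reward}, and prove that this formulation is ideal for one impression. In their experiments it earns more than surrogate methods. They also report two obstacles: the MIP does not scale to large logs, and $n$ ideal formulations put together can have a very weak relaxation.

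Is the formulation to blame? One could convexify many impressions jointly, add auxiliary variables, or design better variables to branch on. We ask how much such improvements can achieve on ordinary random data.

\subsection{Our Results}

The impressions are independent draws from a distribution whose expected revenue has a nondegenerate maximum, and $\xi$ is a uniformly random split. A formulation may depend in any way on all contexts and bids in the log. The split enters through the objective, and the search tree may depend on everything. Section~\ref{sec:model} gives the definitions.

\textbf{Hardness for all formulations (Section~\ref{sec:hard}).}
Suppose that a formulation with $s$ variables and $2^{n^{o(1)}}$ constraints, and a tree with $\ell$ leaves, prove the bound $\OPT+\varepsilon n$. With $\eta=\max\{\varepsilon,n^{-2/3}\}$, we show that
\[
s\,\ell\ \ge\ \frac{\eta^{-d/2}}{\eta n}\,n^{-o(1)}.
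\]
For an exact proof the right side is $n^{(d-1)/3-o(1)}$. The tree may subdivide $X$ into arbitrary convex sets, or branch on arbitrary binary variables to depth $n^{o(1)}$. For binary branching of unlimited depth we prove a weaker bound, whose exponent is still linear in $d$. The case $\ell=1$ bounds the integrality gap of every small relaxation.

\textbf{A matching search procedure (Section~\ref{sec:upper}).}
Bisection of $X$, with the formulation of \cite{HLEM} and price bounds recomputed at each node, needs only $\eta^{-d/2}(\log n)^{O(d)}$ leaves. It therefore comes within a factor $n^{4/3+o(1)}$ of the lower bound on $s\ell$ for exact proofs, and the exponent $4/3$ does not depend on $d$. In this sense the single-impression formulation already has the best possible growth rate in the number of features.

\subsection{Related Work}

\textbf{Reserve price optimization.}
Mohri and Mu\~noz Medina~\cite{MM} learn linear reserve prices through a continuous surrogate. The paper \cite{HLEM} proves worst-case hardness under a complexity hypothesis, and constructs instances on which its own relaxation is weak. Liu, Paes Leme and Schneider~\cite{LPS} give an additive approximation scheme and conditional hardness for one bidder. See \cite{MOP} for worst-case hardness of the related halfspace problem. To our knowledge, no earlier bound for \eqref{eq:problem} concerns tree size on random data or applies unconditionally across formulations.

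\textbf{Limits of formulations and of branch-and-bound.}
Reading a dual solution as a nonnegative decomposition of a slack function goes back to Yannakakis~\cite{Yan}. Average-case bounds on extended formulations are known for stable sets~\cite{BFP} and constraint satisfaction~\cite{BR}. Our test function can be viewed as the linear term of a pseudo-calibration~\cite{BHK,BR}. Tree-size lower bounds for specific polytopes, including perturbed ones, appear in \cite{BCDJ,DDM}.

\textbf{Random objectives.}
The count $\varepsilon^{-d/2}$ for first-order bounds near a quadratic maximum is the cluster effect of global optimization~\cite{DK}. The scale $n^{-2/3}$ comes from the cube-root asymptotics of Kim and Pollard~\cite{KP}. Grill, Valko and Munos~\cite{GVM} count near-maximizers of Brownian motion, and Proposition~\ref{prop:near} is a multivariate analogue with a different proof. Our averaging lemma combines ridge functions with vanishing moments~\cite{Can} and Maurey's sampling argument, as used for restricted isometries in \cite{RV}.

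\section{The model}\label{sec:model}

We fix $d\ge2$, the cube $X$ and the distribution of $(w,\bone,\btwo)$, and let $n\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these, except that the constant in an exponent $O(d)$ is absolute. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ over the i.i.d.\ log and the independent uniform split $\xi$. Let $M(\beta)=\EE\,r_1(\beta)$.

\begin{assumption}\label{as}
There is a point $\beta^\circ$ in the interior of $X$ such that:
\begin{enumerate}
\item[(i)] Contexts and bids are bounded, and $\Pr[|w\cdot\beta-b^{(j)}|\le a]\lesssim a$ for all $a>0$. For $j=1$ this holds uniformly on $X$, and for $j=2$ uniformly near $\beta^\circ$.
\item[(ii)] $M(\beta^\circ)-M(\beta)\asymp\|\beta-\beta^\circ\|^2$ on $X$.
\item[(iii)] There are $c>0$ and a set $G$ of contexts of positive probability with two properties. Given $w\in G$, the direction $w/\|w\|$ has a bounded density on the sphere. For each $w\in G$, the conditional density of $\bone$ is at least $c$ on $[w\cdot\beta^\circ-c,\,w\cdot\beta^\circ+c]$.
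\end{enumerate}
\end{assumption}

Assumption~\ref{as} is in force throughout. For an example, let $w=(1,w')$ with $w'$ uniform on a cube, and let two buyers bid independently and uniformly in $[0,\theta\cdot w]$, where $\theta\cdot w\ge1$. Then $\beta^\circ=\theta/2$, and any cube with this point in its interior will do. Some condition on directions is necessary: if every context is a coordinate vector, the problem splits into $d$ univariate ones.

\begin{definition}[Formulation]
A \emph{formulation} is a finite system of linear inequalities in variables $x=(\beta,y,z)$, some of them declared binary, together with a measurable map $\beta\mapsto x(\beta)$ on $X$. Each $x(\beta)$ is feasible, has first block $\beta$, and has $y_i=r_i(\beta)$ for all $i$. The formulation may depend on the log but not on $\xi$. The objective is $\sum_i\xi_iy_i$.
\end{definition}

This includes every mixed-binary formulation, in the usual sense~\cite{Vie}, of the graph or hypograph of $(r_1,\dots,r_n)$, and every linear relaxation of one. Some independence from the objective is unavoidable, since otherwise one could write down the constraint $\sum_i\xi_iy_i\le\OPT$.

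\begin{definition}[Trees]
Each leaf of a tree has a \emph{region} in $X$ and a linear program (LP), which contains the inequalities of the formulation. The regions cover $X$.
\begin{itemize}
\item A \emph{binary tree} branches on binary variables. The LP of a leaf includes the fixings on its path. Its region is the set of $\beta$ for which $x(\beta)$ satisfies them.
\item A \emph{geometric tree} has arbitrary convex regions. The LP of a leaf may fix any binary variables that are constant on its region. It may also include any \emph{local} inequalities: those that involve only $\beta$ and one $y_i$, and that hold at $x(\beta)$ throughout the region.
\end{itemize}
A tree \emph{proves gap $\varepsilon$} if each leaf LP is infeasible or has value at most $\OPT+\varepsilon n$.
\end{definition}

Geometric trees cover spatial branching, branching on whether an impression sells, and tightening of price bounds, all to any depth. The parameters $\varepsilon\in[0,1]$ and $D\ge1$ below are arbitrary deterministic functions of $n$, and $\eta=\max\{\varepsilon,n^{-2/3}\}$.

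\section{Hardness}\label{sec:hard}

\begin{theorem}\label{thm:lower}
Take any formulation with $s$ variables and at most $2^D$ inequalities. W.h.p., every geometric tree, and every binary tree of depth at most $D$, that proves gap $\varepsilon$ has a number of leaves $\ell$ satisfying
\[
s\,\ell\ \ge\ \frac{\eta^{-d/2}}{\eta n}\,(D\log n)^{-O(d)}.
\]
In particular, if $D=n^{o(1)}$, then proving optimality requires $s\ell\ge n^{(d-1)/3-o(1)}$.
\end{theorem}

The allowance for constraints is large. The joint convex hull of $k$ impressions has $k^{O(d)}$ vertices in dimension $O(k)$, and hence $2^{O(k\log k)}$ facets. So for $k=n^{o(1)}$, the theorem still applies after the hulls of \emph{all} groups of $k$ impressions have been added.

The limit on depth can be removed at the price of a smaller exponent.

\begin{theorem}\label{thm:deep}
Fix $C\ge1$. Take any formulation with at most $n^C$ variables and $2^{n^{1/6}}$ inequalities. W.h.p., every binary tree that proves gap $n^{-2/3}$ has at least $n^{d/(48C)-1}$ leaves.
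\end{theorem}

Thus no formulation and no rule for branching on binary variables keep both the model and the tree within size $f(d)\,n^{C}$ for an absolute constant $C$. All proofs are in the Appendix.

\subsection{The size of a certified region}

Both theorems follow from a bound on how much of the parameter space one dual solution can handle.

\begin{definition}[Certificate]
A \emph{library} is a finite set of pairs $(B,g)$, where $B\subseteq X$ and $g:B\to[0,\infty)$ are measurable. It may depend on the log but not on $\xi$. A \emph{certificate of length $s$} for $B$ is an identity
\begin{equation}\label{eq:cert}
\OPT+\varepsilon n-F(\beta)=\sum_{k=1}^sa_kg_k(\beta)\qquad(\beta\in B),
\end{equation}
with all $a_k\ge0$ and all $(B,g_k)$ in the library.
\end{definition}

Put $h_0=n^{1/3}\log^2n$ and $h=\max\{\varepsilon n,h_0\}$. Let $\Omega$ be the ball about $\beta^\circ$ of radius $R=\sqrt{h/n}/\log n$.

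\begin{proposition}\label{prop:core}
Let $D\ge\log n$, and take a library of size at most $2^D$. W.h.p., every set $B$ that has a certificate of length $s$ satisfies
\[
\frac{\vol(B\cap\Omega)}{\vol(\Omega)}\ \lesssim\ s\,h\,(h/n)^{d/2}\,(D\log^4n)^{d+1}.
\]
\end{proposition}

The proof integrates \eqref{eq:cert} against a test function $P(\beta)$. This function is a signed count of the impressions whose top bid is very close to the price set by $\beta$. The left side of \eqref{eq:cert} is correlated with $P$, because revenue jumps at those bids. A function from the library is almost uncorrelated with $P$ unless its mass is concentrated on a tiny set. The terms on the right are nonnegative and their sum is small on $\Omega$, so it takes many concentrated terms to produce the correlation.

\subsection{Linear programming relaxations}

A relaxation is a tree with one leaf. Taking $\varepsilon=n^{-a}$ and $\varepsilon=0$ in Theorem~\ref{thm:lower} gives the following.

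\begin{corollary}
Take a formulation with $2^{n^{o(1)}}$ inequalities. If it has at most $n^C$ variables, then for every constant $a$ with $2(C+1)/(d+2)<a\le2/3$, its LP value exceeds $\OPT+n^{1-a}$ w.h.p. If it is an ideal formulation of the whole log, then w.h.p.\ it has at least $n^{(d-1)/3-o(1)}$ variables.
\end{corollary}

\section{A matching search procedure}\label{sec:upper}

For a convex region $K$, consider the LP that requires $\beta$ to lie in the closure of $K$, and each $(w^i\cdot\beta,y_i)$ to lie in the closed convex hull of the graph of the reward over the prices $w^i\cdot K$. This is the relaxation of the ideal formulation of \cite{HLEM}, with each piece clipped to the current price range. It uses only local inequalities.

\begin{theorem}\label{thm:upper}
There is a branch-and-bound algorithm with this relaxation that returns a model with $F\ge\OPT-\varepsilon n$, together with a geometric tree that proves gap $\varepsilon$. W.h.p.\ the tree has at most $\eta^{-d/2}(\log n)^{O(d)}$ nodes. In particular, it solves \eqref{eq:problem} exactly with $n^{d/3}(\log n)^{O(d)}$ nodes.
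\end{theorem}

The curvature of $M$ controls the search down to boxes of side $n^{-2/3}$. An exact solution needs boxes of side $1/n$, where curvature alone would allow $n^{2d/3}$ of them. The next proposition shows that sampling noise eliminates most of these boxes. Let $\Omega_0$ be the closed ball about $\beta^\circ$ of radius $n^{-1/3}\log^2n$.

\begin{proposition}\label{prop:near}
Let $1\le t\le h_0$, and tile $\bbR^d$ by cubes of side $\rho=t^2\log^8n/n$. The expected number of cubes that contain a point $\beta\in\Omega_0$ with $F(\beta)\ge\max_{\Omega_0}F-t$ is $O(1)$.
\end{proposition}

\section{Conclusion and Future Directions}

On well-behaved random data, each additional feature multiplies the cost of an exact MIP proof by about $n^{1/3}$. The single-impression formulation attains this rate, and within the scope of Theorem~\ref{thm:lower} no formulation improves on it. These statements are asymptotic in $n$ for fixed $d$, so they do not predict solver times on small instances. We do not know whether the sharp exponent persists for binary trees of unlimited depth. The lower bounds also leave open semidefinite relaxations, and dense cuts or disjunctions computed from the objective.

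\appendix
\section{Deferred Proofs}

\subsection{Preliminaries}

Besides the inequalities of Hoeffding and Bernstein, we use two standard results.

\emph{The relative VC inequality} \cite[Theorem 5.1]{BBL}. Suppose that a class of sets picks out at most $\Pi$ subsets of any $2n$ points. Let $N(E)$ count the points of an i.i.d.\ sample of size $n$ in $E$, and let $p\le1/2$. With probability at least $1-p$, every $E$ in the class satisfies
\[
\tfrac12n\Pr(E)-O(\log(\Pi/p))\le N(E)\le2n\Pr(E)+O(\log(\Pi/p)).
\]
For slabs in a fixed dimension, $\Pi=n^{O(1)}$.

\emph{The Hanson--Wright inequality} \cite{HW}. For a uniform sign vector $\sigma$, a matrix $A$ and $D\ge1$, we have $|\sigma^\top A\sigma-\tr A|\lesssim D\|A\|_F$ except with probability $2\cdot4^{-D}$.

For the analysis we \emph{tag} some impressions, independently of each other and of $\xi$. If $w\in G$ and $|\bone-w\cdot\beta^\circ|\le c$, the impression is tagged with probability $c$ divided by the conditional density of its top bid. Otherwise it is not tagged. The context of a tagged impression then has the law of $w$ given $G$, and its top bid is conditionally uniform on $[w\cdot\beta^\circ-c,w\cdot\beta^\circ+c]$. Bids are nonnegative, so $w\cdot\beta^\circ\ge c$ and $\|w\|\asymp1$ on $G$.

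\begin{lemma}\label{lem:basic}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] For all $\beta\in X$ and $a>0$, at most $O(na+\log n)$ impressions have $|w^i\cdot\beta-\bone_i|\le a$. The same holds for $\btwo_i$ and $\beta$ near $\beta^\circ$.
\item[(b)] Every cube $Q\subseteq X$ of side $\delta\ge1/n$ has $\sum_i(\sup_Qr_i-\inf_Qr_i)\lesssim n\delta\log n$.
\item[(c)] For both $H=F$ and $H=\sum_ir_i$, and all $\beta\in X$,
\[
c_1n\|\beta-\beta^\circ\|^2-h_0\le H(\beta^\circ)-H(\beta)\le C_1n\|\beta-\beta^\circ\|^2+h_0,
\]
where $c_1,C_1>0$ are constants.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the VC inequality with Assumption~\ref{as}(i). The reward is bounded, and is $1$-Lipschitz on each side of $\bone$, so (b) follows.

For (c), let $u=\|\beta-\beta^\circ\|$. The same two properties give $\EE(r_1(\beta)-r_1(\beta^\circ))^2\lesssim u$. Apply Bernstein's inequality on a grid of mesh of order $1/n$, and pass to all $\beta$ using (b) and the fact that $M$ is Lipschitz. This shows that $H(\beta^\circ)-H(\beta)$ is uniformly within $O((\sqrt{nu}+1)\log n)$ of its mean, which is of order $nu^2$. By Young's inequality, $\sqrt{nu}\log n\le\alpha nu^2+O_\alpha(n^{1/3}\log^{4/3}n)$ for each constant $\alpha>0$. Take $\alpha$ small.
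\end{proof}

\subsection{An averaging lemma}

Define the step function
\[
\psi=\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{[-j,\,1-j)}.
\]
It equals $1$ on $[0,1)$ and $0$ on $[1,\infty)$, and $|\psi|\le2^d$. Its Fourier transform satisfies $|\hat\psi(\omega)|\le\min\{|\omega|,2\}^d$, so
\begin{equation}\label{eq:moments}
|\hat\psi(\omega)|^2\lesssim|\omega|^{d-1}.
\end{equation}
Fix $\delta=\delta(n)>0$. For a tagged impression put $\psi_i(\beta)=\psi((\bone_i-w^i\cdot\beta)/\delta)$, and for any other put $\psi_i=0$. Let $\Psi g\in\bbR^n$ be the vector with entries $\int_\Omega g\psi_i$. Norms of functions refer to Lebesgue measure.

\begin{lemma}\label{lem:avg}
Let $v_0=n\delta^{d+1}$. W.h.p., every bounded measurable $g:\Omega\to\bbR$ satisfies
\[
\|\Psi g\|\lesssim\log^2n\,\bigl(\|g\|_1+\sqrt{v_0}\,\|g\|_2\bigr).
\]
\end{lemma}

\begin{proof}
Normalize $\|g\|_1=1$. Regard $Y=\int g\psi_i$ as a function of the impression and its tag, so that $|Y|\le2^d$.

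We first bound its second moment. For fixed $w$, the function $b\mapsto\int g(\beta)\psi((b-w\cdot\beta)/\delta)\,d\beta$ has Fourier transform $\delta\hat\psi(\delta\omega)\hat g(\omega w)$. Tagged bids are uniform, so Plancherel's theorem and \eqref{eq:moments} give
\[
\EE Y^2\lesssim\delta^{d+1}\,\EE\Bigl[\int_\bbR|\omega|^{d-1}|\hat g(\omega w)|^2\,d\omega\Bigm|w\in G\Bigr].
\]
On $G$ we have $\|w\|\asymp1$, and the direction of $w$ has a bounded density. In polar coordinates, the last expectation is therefore $\lesssim\int_{\bbR^d}|\hat g|^2\lesssim\|g\|_2^2$. Thus $n\,\EE Y^2\lesssim v_0\|g\|_2^2$.

We now pass to the sample, uniformly in $g$. Let $\lambda\in[n^{-1/2},2^d]$ be a power of two, and let $k=\lceil C_2\lambda^{-2}\log n\rceil$ for a large constant $C_2$. Draw $\beta_1,\dots,\beta_k$ independently from the density $|g|$, and define another function of the impression by
\[
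Y'=\frac1k\sum_{j=1}^k\operatorname{sign}(g(\beta_j))\,\psi_i(\beta_j).
\]
At any fixed impression, $|Y-Y'|>\lambda/4$ has probability at most $1/(4n)$, by Hoeffding's inequality. By a union bound and Markov's inequality, some choice of the $\beta_j$ has $|Y-Y'|\le\lambda/4$ at all $n$ logged impressions, and also outside a set of impressions of probability $1/n$.

Over all choices of $k$ points and signs, the sets $\{|Y'|\ge\lambda/2\}$ form a class with $\Pi=n^{O(k)}$. This class does not depend on $g$. The VC inequality with $p=1/n$ gives, for all $g$ at once,
\[
\#\{i:|(\Psi g)_i|\ge\lambda\}\le2n\Pr[|Y|\ge\lambda/4]+2+O(k\log n)
\lesssim\lambda^{-2}\bigl(v_0\|g\|_2^2+\log^2n\bigr).
\]
Multiply by $4\lambda^2$ and sum over the $O(\log n)$ values of $\lambda$. Entries below the smallest $\lambda$ contribute $O(1)$ to $\|\Psi g\|^2$. We obtain $\|\Psi g\|^2\lesssim\log n\,(v_0\|g\|_2^2+\log^2n)$.
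\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

\begin{proof}
Set $\delta=Dh\log^3n/n$, so that $\delta/R=D\log^4n\sqrt{h/n}$. If $\delta>R$ the claim is trivial, so assume $\delta\le R$. Intersect every set in the library with $\Omega$. Since $v_0/\vol(\Omega)\asymp n\delta(\delta/R)^d$, it suffices to show that no set $B$ of volume $v\ge sv_0$ has a certificate of length $s$.

Put $\sigma_i=2\xi_i-1$ and $f_i(\beta)=r_i(\beta)-r_i(\beta^\circ)$. Let
\[
S=\OPT+\varepsilon n-F,\qquad P=\sum_i\sigma_i\psi_i .
\]
By Lemma~\ref{lem:basic}(a) and (c), everywhere on $\Omega$,
\begin{equation}\label{eq:sizes}
0\le S\lesssim h,\qquad\Bigl|\sum_if_i\Bigr|\lesssim h,\qquad\sum_if_i^2\lesssim nR\le h^2.
\end{equation}
The last inequality uses $h^3\ge n$. Since $S$ is bounded, we may discard the unbounded functions in the library.

\emph{Concentration.} Condition on the log and the tags. For a fixed $g$ we have $\int gP=\sigma\cdot\Psi g$, so
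\begin{equation}\label{eq:hoeff}
\Bigl|\int gP\Bigr|\le2\sqrt D\,\|\Psi g\|
\end{equation}
except with probability $2e^{-2D}$. By a union bound, w.h.p.\ \eqref{eq:hoeff} holds for $g\mathbf 1_B$, $\mathbf 1_B$ and $\mathbf 1_B\sum_if_i$, for every pair $(B,g)$ in the library. Likewise, w.h.p.\ the Hanson--Wright bound holds for all the matrices $A^B_{ij}=\int_Bf_i\psi_j$.

Suppose now that $B$ has volume $v\ge sv_0$ and a certificate $S=\sum_{k\le s}S_k$, where $S_k=a_kg_k\ge0$. We estimate $\int_BSP$ in two ways. All functions below are restricted to $B$.

\emph{The certificate makes the integral small.} By nonnegativity, $\sum_k\|S_k\|_1=\|S\|_1\lesssim hv$. Nonnegativity also gives $\sum_kS_k^2\le S^2$, so $\sum_k\|S_k\|_2\le\sqrt s\,\|S\|_2\lesssim h\sqrt{sv}$. Inequality \eqref{eq:hoeff} and Lemma~\ref{lem:avg} now yield
\begin{equation}\label{eq:small}
\Bigl|\int_BSP\Bigr|\lesssim\sqrt D\log^2n\,\bigl(hv+h\sqrt{sv_0v}\bigr)\lesssim\sqrt D\,hv\log^2n .
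\end{equation}

\emph{The jumps make the integral large.} Since $v\ge v_0$, Lemma~\ref{lem:avg} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:l2}
\|\Psi g\|\lesssim\sqrt v\,\|g\|_2\log^2n\qquad\text{for all bounded $g$ supported on $B$.}
\end{equation}
Write
\[
S=S(\beta^\circ)-\tfrac12\sum_if_i-\tfrac12\sum_i\sigma_if_i .
\]
By \eqref{eq:sizes}, \eqref{eq:hoeff} and \eqref{eq:l2}, the first two terms contribute $O(\sqrt D\,hv\log^2n)$ to $\int_BSP$. The third contributes $-\frac12\sigma^\top A^B\sigma$. Row $i$ of $A^B$ is $\Psi(f_i\mathbf 1_B)$, so
\[
\|A^B\|_F^2\lesssim v\log^4n\int_B\sum_if_i^2\lesssim h^2v^2\log^4n .
\]
Hence
\begin{equation}\label{eq:trace}
\int_BSP=-\tfrac12\tr A^B+O(Dhv\log^2n),
\end{equation}
where
\[
\tr A^B=\int_B\sum_ir_i\psi_i-\sum_ir_i(\beta^\circ)\,(\Psi\mathbf 1_B)_i .
\]

Because $\delta\le R$, only $O(nR)$ of the $\psi_i$ are nonzero anywhere on $\Omega$. By the Cauchy--Schwarz inequality and \eqref{eq:l2}, the second sum is $O(\sqrt{nR}\,v\log^2n)=O(hv\log^2n)$.

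In the first sum, $r_i(\beta)$ vanishes whenever the argument of $\psi$ is negative, because the auction fails. So $r_i\psi_i$ is nonzero only for tagged impressions with $0\le\bone_i-w^i\cdot\beta<\delta$. For these it is at least $w^i\cdot\beta\ge c/2$. By the VC inequality, w.h.p.\ there are $\gtrsim n\delta$ such impressions for every $\beta\in\Omega$.

It follows that $\tr A^B\gtrsim n\delta v=Dhv\log^3n$. For large $n$, \eqref{eq:trace} then contradicts \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume $s,\ell\le n^d$. Some leaf has a region $K$ with $\vol(K\cap\Omega)\ge\vol(\Omega)/\ell$. Its LP is feasible and has value at most $\OPT+\varepsilon n$. By LP duality and Carath\'eodory's theorem, the affine function $\OPT+\varepsilon n-\sum_i\xi_iy_i$ is a nonnegative combination of the constant $1$ and the slacks of at most $s$ inequalities of that LP.

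Substitute $x=x(\beta)$ for $\beta\in K$. The slacks of fixings vanish, and all other slacks are nonnegative. We obtain an identity of the form \eqref{eq:cert} on $K$, and so on every subset of $K$. It remains to place it in a small library that does not depend on $\xi$.

\emph{Binary trees.} At most $(2s+1)^D$ regions can occur at depth at most $D$. Pair each with the constant $1$ and with the slack of each inequality of the formulation. This library has size $2^{O(D\log n)}$, and $K$ has a certificate of length $s+1$.

\emph{Geometric trees.} The convex set $K\cap\Omega$ has volume at least $n^{-2d}$. By John's theorem, it contains a simplex with a constant fraction of its volume. That simplex has bounded diameter, so its inradius is $\gtrsim n^{-2d}$. Shrink it by one half about its incenter, and round its vertices to $n^{-3d}\mathbb Z^d$. The result is a simplex $B\subseteq K\cap\Omega$ with $\vol(B)\gtrsim\vol(\Omega)/\ell$, and it belongs to a fixed family of $n^{O(1)}$ simplices.

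For each simplex $B$ in this family and each $i$, consider the functions in the span of $1$, the coordinates of $\beta$, and $r_i$ that are nonnegative on $B$. The function $r_i$ is affine on each of at most three pieces of $B$, whose closures are polytopes with $O(1)$ vertices. Nonnegativity is therefore expressed by $O(1)$ linear conditions on $d+2$ coefficients, and these functions form a cone with $O(1)$ generators.

Pair $B$ with these generators for every $i$, with the constant $1$, and with the slacks of the formulation. This library has size $2^Dn^{O(1)}$. The slack of each local inequality lies in one of the cones, so the simplex found above has a certificate of length $O(s)$.

In both cases, apply Proposition~\ref{prop:core} with $O(D\log n)$ in place of $D$. It gives
\[
1/\ell\le s\,h\,(h/n)^{d/2}(D\log n)^{O(d)}.
\]
Since $h\le\eta n\log^2n$, the theorem follows.
\end{proof}

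\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}
Here $\varepsilon=n^{-2/3}$ and $h=h_0$. Let $s\le n^C$ be the number of variables, and assume that the tree has $\ell\le n^d$ leaves. Put $\Delta=n^{1/6}$ and $T=\lceil\Delta\log^2n\rceil$. We find a large subset of one leaf region that has a short description.

To \emph{clean} a set of volume $v$, repeat the following step, breaking ties in a fixed order. If a binary variable is not constant on the current set, and takes one of its values on a part of volume less than $v/(sT)$, remove that part. Each step makes a variable constant, so the total volume removed is at most $v/T$. Afterwards, each nonconstant variable splits the set into two parts of volume at least $v/(sT)$.

Start at the root, with $B$ equal to $\Omega$ after cleaning. If the variable at the current node is constant on $B$, follow the corresponding branch. Otherwise make a \emph{move}: choose a child, intersect $B$ with its fixing, and clean the result. The child is chosen as follows.
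\begin{enumerate}
\item If each child has at least a $1/\Delta$ share of the leaves below the node, choose one whose share of the volume of $B$ is at least its share of the leaves.
\item Otherwise, choose the child with fewer leaves.
\end{enumerate}

Every move multiplies the number of leaves below the current node by at most $1-1/\Delta$, so there are fewer than $T$ moves. All the cleanings together therefore cost a factor of at most $4$ in volume. Moves of the first kind together cost a factor of at most $\ell$. There are at most $\log\ell/\log\Delta$ moves of the second kind, and each costs a factor of at most $sT$. The final set $B$ lies in the region of a leaf, and
\[
\frac{\vol(B)}{\vol(\Omega)}\ge\frac1{4\ell}\,(sT)^{-\log\ell/\log\Delta}\ge\frac14\,\ell^{-6C-2-o(1)}.
\]

Given the formulation, $B$ is determined by the sequence of variables and values used in the moves. So it belongs to a family of at most $(2s+1)^T$ sets that does not depend on $\xi$. Pair these sets with the constant $1$ and the slacks of the formulation. This library has size at most $2^D$ with $D=n^{1/6+o(1)}$. As in the previous proof, $B$ has a certificate of length $s+1$.

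Proposition~\ref{prop:core} gives $\vol(B)/\vol(\Omega)\le n^{C+1/2-d/6+o(1)}$. Comparing the two bounds,
\[
\ell\ge n^{(d-6C-3)/(36C+12)-o(1)}\ge n^{d/(48C)-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:near}}

\begin{proof}
We show that a slight change in the law of the data turns a nearly optimal cube into the location of the maximum. Call a probability \emph{negligible} if it is $n^{-\omega(1)}$. Note that $\rho=o(1)$.

Fix a cube $Q$ that meets $\Omega_0$, with center $q$. Choose a constant $\kappa$ such that $|w\cdot(\beta-q)|\le\kappa\rho$ for all contexts $w$ and all $\beta\in Q$. Let $J$ be the set of tagged training impressions with
\[
2\kappa\rho\le|\bone_i-w^i\cdot q|\le3\kappa\rho .
\]
Except with negligible probability, $|J|\asymp n\rho$.

Tagged top bids are uniform, so we can generate the data as follows. First draw $J$ and all data outside $J$. For each $i\in J$, draw a context from the law of $w$ given $G$. Then draw a \emph{low} and a \emph{high} pair of bids from the conditional laws in which $\bone_i$ is below or above $w^i\cdot q$. Finally, select one of the two pairs by a fair sign $\tau_i$, with $+1$ meaning high.

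Now \emph{raise} each negative sign to $+1$ independently with probability $\gamma=1/(\sqrt{|J|}\log n)$. The law of the new signs has density $\prod_i(1+\gamma\tau_i)\le\exp(\gamma\sum_i\tau_i)$ with respect to fair signs. Under the new law, $\sum_i\tau_i\le\gamma|J|+\sqrt{|J|}\log n$ except with negligible probability, and then the density is at most $3$. So for every event $E$,
\begin{equation}\label{eq:change}
\Pr[\text{new data}\in E]\le3\Pr[\text{original data}\in E]+n^{-\omega(1)}.
\end{equation}

Except with negligible probability, the number $k$ of raised impressions is $\gtrsim\gamma|J|\gtrsim t\log^3n$. At any $\beta\in Q$, each of them changes from a failed auction to a sale that earns at least $w^i\cdot\beta\ge c/2$. Thus $F$ increases by at least $ck/2$ throughout $Q$.

Next take $\beta\in\Omega_0$ and a raised impression with $|w^i\cdot(\beta-q)|>3\kappa\rho$. The price is above both top bids or below both. In the first case both rewards are zero. In the second, both lie between $w^i\cdot\beta$ and $w^i\cdot q+3\kappa\rho$. Either way the reward changes by $o(1)$.

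The raised contexts are i.i.d.\ with the law of $w$ given $G$. Under that law, $\Pr[|w\cdot u|\le\alpha]\lesssim\alpha$ for every unit vector $u$. Fix a small constant $\alpha$, and apply the VC inequality with $p=e^{-\log^2n}$. For all unit $u$ at once, at most $O(\alpha k)+o(k)$ raised impressions have $|w^i\cdot u|\le\alpha$. Rewards are bounded, so for small enough $\alpha$ the increase in $F$ is at most $ck/4$ at every $\beta\in\Omega_0$ with $\|\beta-q\|\ge3\kappa\rho/\alpha$.

Let $E_Q$ be the event that every maximizer of $F$ on $\Omega_0$ is within $3\kappa\rho/\alpha$ of $q$. Maximizers exist because $F$ is upper semicontinuous. Since $ck/4>t$, if $Q$ is counted in the proposition for the original data, then the new data lie in $E_Q$, except with negligible probability. By \eqref{eq:change}, $Q$ is counted with probability at most $3\Pr[E_Q]+n^{-\omega(1)}$.

Only $O(1)$ of the events $E_Q$ can hold together, and only $n^{O(1)}$ cubes meet $\Omega_0$. Summing over $Q$ completes the proof.
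\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{The algorithm.} Process boxes level by level, starting with $X$. At each level, evaluate $F$ at the center of every box, and let $I$ be the best value found so far. Close each box whose LP value is at most $I+\varepsilon n$. Split each surviving box into $2^d$ equal boxes, unless its side is at most $2/n$.

At that last level, split each survivor successively by the conditions $w^i\cdot\beta\le b_i^{(j)}$ versus $w^i\cdot\beta>b_i^{(j)}$, whenever both parts are nonempty. This amounts to branching on the binary variables of \cite{HLEM}. Every $r_i$ is affine on each resulting region, so the LP value there is the supremum of $F$ on the region. By upper semicontinuity, $F$ is at least this large at the LP solution. Return the best point seen.

Every leaf has LP value at most $\OPT+\varepsilon n$. Considering a leaf that contains a maximizer shows that the returned point has $F\ge\OPT-\varepsilon n$. Neither statement depends on any random event.

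\emph{Survivors are nearly optimal.} By Lemma~\ref{lem:basic}(b), the LP value of a box of side $\delta$ exceeds the value at its center by at most $e(\delta)=C_3n\delta\log n$, for a constant $C_3$. So a box survives only if $e(\delta)>\varepsilon n$.

If a box containing a maximizer is present at the current level, then $I\ge\OPT-e(\delta)$. If such a box was closed earlier, then $I+\varepsilon n\ge\OPT$. In both cases the center of every survivor has $F\ge\OPT-2e(\delta)$.

\emph{Levels with $\delta\ge n^{-2/3}$.} By Lemma~\ref{lem:basic}(c), these centers lie within $O(\sqrt\delta\log n)$ of $\beta^\circ$. There are thus $O(\delta^{-d/2}\log^dn)$ survivors. If there are any, then $\delta\gtrsim\eta/\log n$, and their number is at most $\eta^{-d/2}(\log n)^{O(d)}$.

\emph{Levels with $\delta<n^{-2/3}$.} There are survivors only if $\eta\lesssim n^{-2/3}\log n$. Put $t=2e(\delta)$, which is at most $h_0$ for large $n$. By Lemma~\ref{lem:basic}(c), the centers of survivors lie in $\Omega_0$. By Proposition~\ref{prop:near} and Markov's inequality, w.h.p.\ at each of the $O(\log n)$ levels they are covered by $\log^2n$ cubes of side $\rho=t^2\log^8n/n$. Since
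\[
\rho/\delta\asymp n\delta\log^{10}n\le n^{1/3}\log^{10}n,
\]
there are at most $n^{d/3}(\log n)^{O(d)}\le\eta^{-d/2}(\log n)^{O(d)}$ survivors.

\emph{The last level.} Each remaining box is near $\beta^\circ$ and has side at most $2/n$. By Lemma~\ref{lem:basic}(a), it meets $O(\log n)$ of the hyperplanes $w^i\cdot\beta=b_i^{(j)}$. These divide it into $O(\log^dn)$ regions. Summing over the $O(\log n)$ levels proves the theorem.
\end{proof}

\end{document}
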